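# The cost of positive definiteness in nonparametric estimation of autocovariance

Claude

*Autonomous unpublished manuscript*

**Summary.** Hall and Patil (1994) showed that an estimator of autocovariance can be made into a covariance function without increasing integrated squared error. We prove that no method can do the same for the variance carried by a set of frequencies. Consider centred stationary fields on $\mathbb R^d$ with finite range of dependence, bounded fourth moments and $r$-Hölder autocovariance. They are observed at $n$ random sites in a region of scale $\lambda$, and $m=n^2/\lambda^d$. Uniformly over frequency sets, the minimax mean squared error is of order $\lambda^{-d}+m^{-2r/(2r+d)}$. For estimators that are covariance functions it is at least of order $m^{-r/(r+d)}$, provided $\lambda^d\ge m^{r/(r+d)}\log m$. For Gaussian fields with measurement error the constrained rate is exactly $\lambda^{-d}+m^{-r/(r+d)}$, and the Hall–Patil correction of a binned estimator attains it. The same holds without measurement error if $n=O(\lambda^d)$ and either $r<d$ or $d\ge3$. At single lags, over the fourth-moment class, the constraint costs exactly a factor of order $(\log m)^{2r/(2r+d)}$ when $\lambda^d\ge m^{2r/(2r+d)}\log m$.

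*Mathematics Subject Classification (2020):* 62M15, 62M40, 62G05, 62C20

## 1 Introduction

To simulate a random field from data, one needs an estimate of its autocovariance that is itself an autocovariance. We call such an estimator *proper*. Hall and Patil (1994) obtained one by smoothing products of observations at irregular sites and discarding the negative part of the Fourier transform. They noted that this correction never increases integrated squared error. One might hope that it, or some better correction, would be equally harmless for other quantities read off a simulation. This paper determines how far that hope is justified.

Our main concern is the spectral mass $F(B)$ of a set $B$ of frequencies. For symmetric $B$, this is the variance of the field after an ideal filter with pass band $B$. We fix $B$, compute mean squared error, and only then take the worst case over $B$. For the classes and sampling rates specified in Sect. 3, every proper estimator is worse than the best unrestricted one by a power of the sample size. These sampling rates include some that Hall and Patil admit. When a lag is fixed instead of a frequency set, the loss is logarithmic.

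The exponents have a heuristic explanation. The number $m=n^2/\lambda^d$ measures how many pairs of sites lie within the range of dependence. The mass of a unit cube of high frequencies can be estimated with error about $m^{-1/2}$. Over $K$ cubes, signed errors partly cancel and total $(K/m)^{1/2}$. A nonnegative estimator, however, must be biased by about $m^{-1/2}$ for some values of each small mass. These biases can add up to $Km^{-1/2}$. Balancing either quantity against the mass $K^{-r/d}$ beyond the first $K$ cubes gives the two rates. The main task is to prove that arbitrary nonlinear estimators cannot escape this bias.

Section 2 describes the model and the estimators. Section 3 states the results, including the ranges in which we lack matching bounds. The proofs are in Sect. 4.

Covariance estimation from random sites was studied by Masry (1983) and Hall, Fisher and Hoffmann (1994), and integrated periodograms at such sites by Subba Rao (2018). Politis (2011) showed that taking a positive part preserves the accuracy of higher-order spectral estimators at each frequency. Bilchouris and Olenko (2024, 2026) review the available corrections, and report that the Hall–Patil correction inflates the estimated variance. We know of no earlier lower bound separating all proper estimators of an autocovariance from unrestricted ones. The conflict between nonnegativity and exact unbiasedness is known in other settings (LaMotte 1973; Jacob and Thiery 2015). Logarithmic penalties arising from other constraints appear in Brown and Low (1996) and Cai, Low and Zhao (2007), and our argument for single lags starts from the same kind of change of measure.

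## 2 Model and estimators

Let $|\cdot|$ be the maximum norm on $\mathbb R^d$, and fix $r>0$. Let $\mathcal X$ be the class of measurable, strictly stationary fields $X$ with the following properties:

- $EX(0)=0$ and $EX(0)^4\le1$.
- The restrictions of $X$ to any two sets more than unit distance apart are independent.
- The autocovariance $\rho$ has Hölder norm of order $r$ at most 1. For integer $r$, the derivatives of order $r-1$ are required to be Lipschitz.

Let $\mathcal X_G$ consist of the Gaussian members of $\mathcal X$. Write $\rho(t)=\int e^{i\theta\cdot t}F(d\theta)$, and let $\psi$ be the density of $F$.

We observe $t_i=\lambda U_i$ and $Y_i=X(t_i)+\tau\varepsilon_i$ for $1\le i\le n$. The $U_i$ have a known, bounded, compactly supported density $f$, with $f\ge f_0>0$ on $[0,1]^d$. The $\varepsilon_i$ are standard normal, and the $U_i$, the $\varepsilon_i$ and $X$ are all independent. The constant $\tau\ge0$ is fixed, and Hall and Patil treat $\tau=0$. Expectations are taken over the sites as well. Put
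$$N=n/\lambda^d,\qquad m=nN,\qquad \beta=\frac{2r}{2r+d},\qquad \gamma=\frac r{r+d}.$$
Note that $\gamma<\beta$. An estimator is proper if its spectral measure $\hat F$ is finite, symmetric and nonnegative.

For upper bounds we use a binned analogue of the kernel estimator. Draw independent Poisson variables $n_1,n_2$ with mean $n/4$, and take disjoint subsamples of these sizes. Keep each site $t\in[0,\lambda]^d$ with probability $f_0/f(t/\lambda)$ and discard the rest.

If $n_1+n_2>n$, we report zero. This adds at most $Ce^{-n/C}=O(\lambda^{-d})$ to any risk below. We may therefore analyse the estimator as though the sample were unlimited, so that the retained sites form two independent Poisson processes of intensity $f_0N/4$. The randomization can be removed by averaging, which preserves properness.

Let $1/h$ be an integer, and consider the cells $h(x+[0,1)^d)$, $x\in\mathbb Z^d$. A subsample hits a cell inside $[0,\lambda]^d$ with probability $p=1-\exp(-f_0Nh^d/4)$. Let $V_x$ be $p^{-1}$ times the first observation of the first subsample in cell $x$, or zero if there is none. Define $V'_x$ likewise from the second subsample. Given $X$, all these variables are independent, and $V_x$ and $V_x'$ have mean $\bar X_x$, the average of $X$ over the cell.

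Take the $L\asymp\lambda^d$ integer unit cubes in $[0,\lambda]^d$ at distance at least 4 from its boundary. Let $\mathcal J$ index their $J=Lh^{-d}$ cells. Fix a smooth even function $\kappa$, equal to 1 for $|t|\le2$ and to 0 for $|t|\ge3$. Then
$$\tilde c_s=\frac{\kappa(hs)}{2J}\sum_{x\in\mathcal J}V_x(V'_{x+s}+V'_{x-s})$$
is unbiased for $c_s=E(\bar X_0\bar X_s)$, since $c_s=0$ when $|hs|>2$.

We write $g^\dagger(u)=\int g(t)e^{-iu\cdot t}dt$ for functions, and use the corresponding sum for sequences. Put $\Lambda(u)=\prod_j\{\sin(u^{(j)}/2)/(u^{(j)}/2)\}^2$. Let $\chi$ be smooth and even with $0\le\chi\le1$, equal to 1 for $|u|\le1$ and to 0 for $|u|\ge2$. Define $\Phi$ by $\Phi^\dagger=\chi/\Lambda$. The unrestricted estimators are
$$\tilde\rho(t)=\sum_s\tilde c_s\Phi(t/h-s),\qquad \tilde\psi(\theta)=(h/2\pi)^d\,\Phi^\dagger(h\theta)\,\tilde c^\dagger(h\theta).\tag{2.1}$$
The Hall–Patil correction replaces $\tilde\psi$ by $\hat\psi=\max(\tilde\psi,0)$. Since $\psi\ge0$,
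$$\sup_B\Big|\int_B\hat\psi-F(B)\Big|\le\|\hat\psi-\psi\|_1\le\|\tilde\psi-\psi\|_1.\tag{2.2}$$

## 3 Minimax rates with and without the constraint

### 3.1 Summary

For a class $\mathcal C$ of fields, define
$$R(\mathcal C)=\inf_{\hat F}\sup_{X\in\mathcal C}\sup_BE\{\hat F(B)-F(B)\}^2,\qquad R_{\rm lag}(\mathcal C)=\inf_{\hat\rho}\sup_{X\in\mathcal C}\sup_tE\{\hat\rho(t)-\rho(t)\}^2,$$
where $B$ ranges over Borel sets. Let $R^+$ and $R^+_{\rm lag}$ be the same quantities with the infimum restricted to proper estimators. Subsections 3.2 and 3.3 compare $R$ with $R^+$, and subsection 3.4 treats single lags.

All statements hold once $m$ and $\lambda$ are sufficiently large. Constants depend only on $d,r,f,\tau$ and, where it appears, $C_0$.

### 3.2 Spectral mass under a moment condition

**Theorem 3.1** *Let $d\ge1$, $r>0$ and $\tau\ge0$.*

(i) *$R(\mathcal X)\asymp\lambda^{-d}+m^{-\beta}$.*

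(ii) *If $\lambda^d\ge m^\gamma\log m$, then $R^+(\mathcal X)\ge C^{-1}m^{-\gamma}$.*

(iii) *If $\lambda^d\ge m^{(2r+d)/(2r+2d)}$, then $R^+(\mathcal X)\asymp m^{-\gamma}$. This rate is attained by $\hat\psi$ with $h\asymp m^{-1/(2r+2d)}$.*

*Remark 3.1* Let $\lambda^d$ be a fixed power of $m$ strictly between $m^\gamma$ and $m^\beta$. Then Hall and Patil's sampling condition (3.1) holds with $h=m^{-1/(2r+d)}$. One signed estimator achieves the rate $\lambda^{-d}$ for every spectral mass, while every proper estimator misses that rate by a power of $m$. The least favourable fields vary with $n$, so this does not conflict with limit theorems for a fixed field.

*Remark 3.2* Hall and Patil assume eight moments. If we add the requirement $EX(0)^8\le1$, the proof gives $R^+\ge C^{-1}m^{-3r/(2r+3d)}$ whenever $\lambda^d\ge m^{2r/(2r+3d)}\log m$. This exceeds $m^{-\beta}$ by a power of $m$ if $r<3d/2$, which includes their example $d=r=2$.

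*Remark 3.3* Part (iii) covers $n=O(\lambda^d)$ and a range in which $N\to\infty$. For denser sampling we do not claim that (ii) is sharp over $\mathcal X$.

### 3.3 Spectral mass for Gaussian fields

**Theorem 3.2** *Suppose that $\tau>0$. Alternatively, suppose that $\tau=0$, that $n\le C_0\lambda^d$, and that either $r<d$ or $d\ge3$. Then*
$$R(\mathcal X_G)\asymp\lambda^{-d}+m^{-\beta},\qquad R^+(\mathcal X_G)\asymp\lambda^{-d}+m^{-\gamma}.$$
*The second rate is attained by $\hat\psi$ with $h\asymp m^{-1/(2r+2d)}$.*

*Remark 3.4* For $\tau>0$, unrestricted estimators reach the rate $\lambda^{-d}$ exactly when $N\gtrsim\lambda^{d^2/(4r)}$. Proper estimators reach it exactly when $N\gtrsim\lambda^{d^2/(2r)}$. Positive definiteness thus squares the required density of sites. For Gaussian fields with $\tau=0$ outside the stated conditions, our upper bounds remain valid, but we have no matching lower bounds.

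*Remark 3.5* The upper bound for $\hat\psi$ comes from (2.2). In order of magnitude, therefore, a proper estimator finds one prespecified set of frequencies as hard as all sets simultaneously.

### 3.4 Error at a single lag

**Theorem 3.3** *Let $d\ge1$, $r>0$ and $\tau\ge0$. Then*
$$R_{\rm lag}(\mathcal X)\asymp\lambda^{-d}+m^{-\beta},\qquad R^+_{\rm lag}(\mathcal X)\ge C^{-1}(m^{-1}\log m)^\beta.$$
*If $\lambda^d\ge m^\beta\log m$, then $R^+_{\rm lag}(\mathcal X)\asymp(m^{-1}\log m)^\beta$.*

## 4 Proofs

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms.

### Proof of the upper bounds

**Step (a).** *Bias.* Choose an integer $k\ge r/2$. Up to sign, $\int(2-2\cos u\theta^{(j)})^kF(d\theta)$ is a difference of $\rho$ of order $2k$ and step $u$, so it is $O(u^r)$. Averaging over $0<u<h$ and summing over $j$ gives
$$F\{|\theta|>1/h\}\le Ch^r.\tag{4.1}$$
Since $c_s=\int e^{ihs\cdot\theta}\Lambda(h\theta)\psi(\theta)\,d\theta$, we have almost everywhere
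$$E\tilde\psi(\theta)=\Phi^\dagger(h\theta)\sum_{j\in\mathbb Z^d}\Lambda(h\theta+2\pi j)\,\psi(\theta+2\pi j/h).$$
The term $j=0$ is $\chi(h\theta)\psi(\theta)$. The other terms involve $\psi$ only at frequencies of norm greater than $1/h$. Hence
$$\sup|E\tilde\rho-\rho|\le\|E\tilde\psi-\psi\|_1\le Ch^r.\tag{4.2}$$

**Step (b).** *Variance.* For a real function $g$ with $|g|\le1$,
$$\int g\tilde\psi=T:=J^{-1}\sum_{x\in\mathcal J}V_x(q*V')_x,\qquad q_s=\frac{\kappa(hs)}{(2\pi)^d}\int g(u/h)\Phi^\dagger(u)\cos(s\cdot u)\,du.$$
The sequence $q$ is even and vanishes for $|s|>3/h$. Since $\kappa^\dagger$ is integrable, $\sup|q^\dagger|\le C$. Thus convolution with $q$ is bounded on $\ell^2$, and $\sum q_s^2\le C$. Each $\tilde c_s$ has the same form as $T$, with a sequence $q$ having these properties.

For a unit cube $Q$, let $\Xi_Q$ be the integral of $X^2$ over the points within distance 3 of $Q$. Then $E\Xi_Q^2\le C$. Grouping cells by cubes gives $E(T\mid X)=\sum_QT_Q$, where
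$$|T_Q|\le CJ^{-1}h^{-d}\,\Xi_Q=C\,\Xi_Q/L.\tag{4.3}$$
Each $T_Q$ is independent of all but boundedly many others, so $\operatorname{var}E(T\mid X)\le C/L$.

Put $\sigma_x^2=\operatorname{var}(V_x\mid X)$, so that $E\sigma_x^4\le Cp^{-2}$. Then
$$J^2\operatorname{var}(T\mid X)=\sum_{x\in\mathcal J}\sum_yq_{y-x}^2\sigma_x^2\sigma_y^2+\sum_{x\in\mathcal J}\sigma_x^2(q*\bar X)_x^2+\sum_y\sigma_y^2\{q*(1_{\mathcal J}\bar X)\}_y^2.\tag{4.4}$$
The first sum has mean at most $CJp^{-2}$. A unit cube $Q$ contributes at most $C(\sum_{x\in Q}\sigma_x^4)^{1/2}h^{-d}\Xi_Q$ to either of the others. After division by $J^2$, their means are therefore at most
$$Ch^{-d/2}(Jp)^{-1}=C\{L^{-1}(Jp^2)^{-1}\}^{1/2}.$$
Since $Jp^2\asymp\min(\lambda^dh^{-d},mh^d)$, we obtain
$$\operatorname{var}T\le C\{\lambda^{-d}+(mh^d)^{-1}\}.\tag{4.5}$$
Take $g=1_B$ or $g(\theta)=\cos(\theta\cdot t)$, and $h\asymp m^{-1/(2r+d)}$. With (4.2), this proves all the unrestricted upper bounds.

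**Step (c).** *The corrected estimator.* Take $h\asymp m^{-1/(2r+2d)}$. The Cauchy–Schwarz inequality, Parseval's identity and (4.5) give
$$E\|\tilde\psi-E\tilde\psi\|_1^2\le C\sum_s\operatorname{var}\tilde c_s\le C\{h^{-d}\lambda^{-d}+(mh^{2d})^{-1}\}.$$
With (2.2) and (4.2), this proves the upper bound in Theorem 3.1(iii).

Now let $X$ be Gaussian. For $T=\tilde c_s$ the sequence $q$ has at most two nonzero terms, so (4.4) gives $E\operatorname{var}(\tilde c_s\mid X)\le C/(Jp^2)$. Therefore
$$E\|\tilde\psi-E(\tilde\psi\mid X)\|_1^2\le Ch^{-d}/(Jp^2)\le C(\lambda^{-d}+m^{-\gamma}).$$

Grouping by cubes as before, write $E(\tilde\psi\mid X)=\sum_Q\psi_Q$. The $\psi_Q$ are identically distributed, and each is independent of all but boundedly many others. Since (4.3) holds simultaneously for all $g$, we have $\|\psi_Q\|_1\le C\Xi_Q/L$.

Each $\psi_Q(\theta)$ is a quadratic polynomial in Gaussian variables. The $L^2$ norm of such a polynomial is at most an absolute constant times its $L^1$ norm (Janson 1997). By Minkowski's inequality,
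$$\big\{E\|E(\tilde\psi\mid X)-E\tilde\psi\|_1^2\big\}^{1/2}\le CL^{1/2}\int E|\psi_Q(\theta)|\,d\theta\le CL^{-1/2}.$$
With (2.2) and (4.2), this proves the upper bound for $R^+(\mathcal X_G)$.

**Step (d).** *A proper estimator for single lags.* We combine the median of means (see Lugosi and Mendelson 2019) with projection in the maximum norm (as in Datta and Zou 2017). Assume $\lambda^d\ge m^\beta\log m$, and take $h\asymp(m^{-1}\log m)^{1/(2r+d)}$.

Divide $[0,\lambda]^d$ into $k\asymp\log m$ congruent cubes, with $k\ge3$ and $e^k\ge(6/h+1)^d$. Compute $\tilde c_s$ in each cube separately. These $k$ estimates are independent and unbiased. By Step (b), with $L$ reduced by a factor of order $k$, their variances are at most
$$\sigma^2:=Ck\{\lambda^{-d}+(mh^d)^{-1}\}\le Ch^{2r}.$$

Let $c_s^*$ be their median. Chebyshev's inequality gives $\Pr(|c_s^*-c_s|>x\sigma)\le(2/x)^k$. Consequently $\Pr(\max_s|c_s^*-c_s|>x\sigma)\le(2e/x)^k$, and $E\max_s|c^*_s-c_s|^2\le C\sigma^2$.

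Choose, measurably, a real positive definite sequence supported on $|s|\le3/h$ that is nearest to $c^*$ in the maximum norm. Since $c$ is a candidate, this at most doubles the maximum error. Substitute the chosen sequence into (2.1). The result is proper because $\Phi^\dagger\ge0$. Its risk is $O(h^{2r})$, by (4.2) and the boundedness of $\sum_s|\Phi(\cdot-s)|$.

### Proof of the lower bounds

**Step (e).** *Test fields.* Let $\phi$ be a product of $d$ smooth nonnegative functions supported in $(0,1)$, with $\int\phi^2=1$. Put $\Gamma(t)=\int\phi(u)\phi(u+t)\,du$. Then $\Gamma(0)=1$, $\Gamma(t)=0$ for $|t|\ge1$, and $\Gamma^\dagger=|\phi^\dagger|^2$ is strictly positive on $[-3,3]^d$.

Let $M$ be a large integer and $a_0$ a small constant. Set
$$h=1/(4M),\qquad a=a_0h^r,\qquad \mu=h^{2r},\qquad \eta=1/100,\qquad G=\{0,\dots,M-1\}^d.$$
The test fields are indexed by real sequences $\alpha=(\alpha_s)_{|s|<M}$ with $\sup|\alpha^\dagger|\le1-\eta$.

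To each point $z$ of a Poisson process of intensity $\mu$, attach independently two standard normal vectors $(\xi_{z,x})_{x\in G}$ and $(\xi'_{z,x})_{x\in G}$, jointly Gaussian with $E\xi_{z,x}\xi'_{z,y}=\alpha_{y-x}$. Their joint covariance matrix is at least $\eta I$. With $e_1$ the first coordinate vector, define
$$X(t)=\Big(\frac{4^da}{\mu}\Big)^{1/2}\sum_z\sum_{x\in G}\Big\{\xi_{z,x}\,\phi\Big(\frac{t-z}h-x\Big)+\xi'_{z,x}\,\phi\Big(\frac{t-z}h-x-2Me_1\Big)\Big\}.$$
Each $z$ contributes a patch of diameter $3/4$, made of two blocks of $M^d$ cells. By Campbell's formula, the autocovariance is
$$\rho_\alpha(t)=2a\Gamma(t/h)+a\sum_s\omega_s\alpha_s\{\Gamma(t/h-2Me_1-s)+\Gamma(t/h+2Me_1+s)\},$$
where $\omega_s=\prod_j(1-|s^{(j)}|/M)_+$. The sum over $s$ vanishes unless $1/4<|t|<3/4$. The spectral density at $\theta=u/h$ is
$$2a(h/2\pi)^d\,\Gamma^\dagger(u)\big[1+\operatorname{Re}\{e^{-2iMu^{(1)}}(\omega\alpha)^\dagger(u)\}\big].\tag{4.6}$$

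The translates of $\Gamma$ have bounded overlap and $|\alpha_s|\le1$, so the Hölder norm of $\rho_\alpha$ is at most $Ca_0$. Given the points $z$, the variable $X(0)$ is normal, with variance at most $Ca/\mu$ times a Poisson variable of mean at most $\mu$. Hence $EX(0)^4\le Ca^2/\mu=Ca_0^2$, and $X\in\mathcal X$ for small $a_0$.

We use three families:

- Family I consists of the fields just constructed.
- Family II, used when $\tau>0$, consists of the Gaussian fields with covariance $\rho_\alpha$.
- Family III, used for the noiseless case of Theorem 3.2, consists of the Gaussian fields with covariance $b+\rho_\alpha$, where $b(t)=b_0\sum_{j\ge0}2^{-jr'}\Gamma(2^jt)$.

Here $b_0$ is small and $r'>r$, with $r'<d$ if $r<d$. Families II and III lie in $\mathcal X_G$. As $b$ is Hölder of some order exceeding $r$, its spectral mass on $\{|\theta|>1/(2h)\}$ is $o(a)$, by the argument for (4.1).

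**Step (f).** *Reduction to Gaussian vectors.* In family I, let $\mathcal A$ be generated by the sites and the points $z$. Let $Z$ list the coefficients $\xi,\xi'$ of the cells that contain a site. The data are a function of $\mathcal A$, $Z$ and independent noise. In families II and III, let $\mathcal A$ be generated by the sites and let $Z=(Y_i)$.

In each case the law of $\mathcal A$ does not depend on $\alpha$. Given $\mathcal A$, the vector $Z$ is centred Gaussian with covariance $\Sigma(\alpha)=\Sigma(0)+\Delta(\alpha)$, where $\Delta$ is linear. We claim that
$$\Sigma(\alpha)\ge\eta W^{-1}\tag{4.7}$$
for an $\mathcal A$-measurable diagonal matrix $W=\operatorname{diag}(w_i)$. We take $W=I$ in family I and $W=\tau^{-2}I$ in family II.

In family III we show that $\Sigma_b:=(b(t_i-t_j))\ge W^{-1}$, with
$$w_i=C\prod_{l\ne i}g(t_l-t_i).$$
Here $g\ge1$, $g(t)=1$ for $|t|\ge1/8$, and $g^{p_1}$ is locally integrable for some $p_1>1$.

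Suppose first that $r<d$. Let $\delta_i$ be the distance from $t_i$ to the nearest other site. The matrix $(\Gamma\{2^j(t_i-t_l)\})_{i,l}$ is nonnegative definite, and its $i$th row is the $i$th coordinate vector if $\delta_i\ge2^{-j}$. It therefore dominates $\operatorname{diag}(1\{\delta_i\ge2^{-j}\})$. Summing over $j$ gives $\Sigma_b\ge C^{-1}\operatorname{diag}\{\min(\delta_i,1)^{r'}\}$, so we may take $g(t)=\max(1,|8t|^{-r'})$.

Suppose next that $d\ge3$. Fix an integer $k\ge(r'+d)/2$. Since $b^\dagger(\theta)\ge C^{-1}(1+|\theta|)^{-2k}$, the Cauchy–Schwarz inequality gives
$$\Big\{\sum_iv_i\Psi(t_i)\Big\}^2\le C\,v^T\Sigma_bv\,\|\Psi\|_{(k)}^2$$
for smooth compactly supported $\Psi$, where $\|\cdot\|_{(k)}$ is the $L^2$ Sobolev norm of order $k$. Take a smooth $\zeta$ supported in $\{|t|<1/16\}$ with $\zeta(0)=1$, and put
$$\Psi_i(t)=\zeta(t-t_i)\prod_{l:\,0<|t_l-t_i|<1/8}\frac{(t_l-t)\cdot(t_l-t_i)}{(t_l-t_i)\cdot(t_l-t_i)}.$$
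Then $\Psi_i(t_l)=1\{i=l\}$ and $\|\Psi_i\|_{(k)}\le C\prod_l(C/|t_l-t_i|)$. If the product has $\nu_i$ factors, the support of $\Psi_i$ meets at most $1+\nu_i\le2^{\nu_i}$ of the supports. Hence
$$\Big\|\sum_iu_i\Psi_i\Big\|_{(k)}^2\le C\sum_iu_i^2\prod_{l\ne i}g(t_l-t_i),$$
with $g(t)=C|t|^{-2}$ for $|t|<1/8$. Taking $\Psi=\sum_i(v_i/w_i)\Psi_i$, with the constant in $w_i$ large enough, yields $\sum_iv_i^2/w_i\le v^T\Sigma_bv$. This proves (4.7).

If $|t_i-t_j|>1/4$, the neighbourhoods entering $w_i$ and $w_j$ are disjoint. Since $n\le C_0\lambda^d$ in family III, it follows that
$$E\{(w_iw_j)^{p_1}\mid t_i,t_j\}\le C(1+C\lambda^{-d})^n\le C.\tag{4.8}$$

Let $\mathbf 1_s$ be the unit sequence at $s$. Define $H_s$ by taking absolute values of the entries of $W^{1/2}\Delta(\mathbf 1_s)W^{1/2}$, and put $H=\sum_sH_s$.

In family I, $H_s$ is the adjacency matrix of a matching. It joins cell $x$ of a first block to cell $x+s$ of the second block of the same patch, when both contain sites. The expected number of edges is at most $n^2\mu M^dh^d\cdot Ch^d\lambda^{-d}\le C\mu mh^d$.

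In families II and III, the entries of $H_s$ are at most $a(w_iw_j)^{1/2}$. They vanish unless $\pm(t_i-t_j)$ lies in a given cube of side $2h$.

In every family, a given entry is nonzero for only boundedly many $s$. Using (4.8) in family III, we obtain
$$E\|H_s\|_F^2\le C\mu mh^d,\qquad E\|H\|_F^2\le C\mu m.\tag{4.9}$$

The probability that some site has at least $j$ others within unit distance is at most $n(CN)^j/j!=Cm(CN)^{j-1}/j!$. Thus, with probability tending to one as $m\to\infty$, each row of $H$ has at most $C(N+\log m)$ nonzero entries. In family III, (4.8) also gives $E\sum H_{ij}^{2p_1}\le Ca^{2p_1}m$. So, with probability tending to one,
$$\|H\|\le\begin{cases}C(N+\log m)&\text{in family I},\\ Ca(N+\log m)&\text{in family II},\\ Ca\,m^{1/(2p_1)}\log^2m&\text{in family III}.\end{cases}\tag{4.10}$$

**Step (g).** *Unrestricted estimators.* We use Le Cam's two-point method (Tsybakov 2009, Chap. 2). Compare $\alpha=0$ with $\alpha=\mathbf 1_0/2$, choosing $M$ so that $mh^{2r+d}$ is of the order of a small constant. The covariances differ by $a/2$ at $t=e_1/2$, so the spectral measures differ by at least $a/4$ on some set.

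Put $A=\Sigma(0)^{-1/2}\Delta(\alpha)\Sigma(0)^{-1/2}$. By (4.7) and (4.9), $E\|A\|_F^2$ is small. When $\|A\|_F\le1/2$, the conditional Kullback–Leibler divergence is at most $\|A\|_F^2$. The two laws are therefore close in total variation. This gives the lower bound $a^2/C\asymp m^{-\beta}$ for both risks.

For the term $\lambda^{-d}$, let $\phi_0$ be a small multiple of $\phi(2\,\cdot)$, and let $\mathcal W_1,\mathcal W_2$ be independent Gaussian white noises. Consider
$$X=\phi_0*(\mathcal W_1+\epsilon^{1/2}\phi_0*\mathcal W_2)\in\mathcal X_G.$$
The data depend on the bracketed noise only within a cube of side $C\lambda$. There its covariance operator is $I+\epsilon K_0$, where $K_0\ge0$ has squared Hilbert–Schmidt norm at most $C\lambda^d$. The divergence from the case $\epsilon=0$ is thus at most $C\epsilon^2\lambda^d$. Meanwhile $\rho(0)=F(\mathbb R^d)$ changes by a constant multiple of $\epsilon$. Taking $\epsilon$ to be a small multiple of $\lambda^{-d/2}$ completes the unrestricted lower bounds.

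**Step (h).** *Proper estimators of spectral mass.* We prove $R^+\ge C^{-1}m^{-\gamma}$ in each family. In family I we assume $\lambda^d\ge m^\gamma\log m$. In families II and III we may assume $\lambda^d\ge m^\gamma$, since otherwise Step (g) suffices.

Let $M=k_0P$, where $k_0$ is a large fixed integer. Choose the integer $P$ so that $\delta/2\le\mu mh^{2d}\le\delta$, for a small constant $\delta$ selected after $k_0$. Then $a^2\asymp m^{-\gamma}$.

Let $u_1,\dots,u_K$ be the points of $(2\pi/P)\mathbb Z^d$ in $[1,2]^d$, so that $K\asymp P^d$. Put
$$\Pi(u)=\prod_j\Big\{\frac{\sin(Pu^{(j)}/2)}{P\sin(u^{(j)}/2)}\Big\}^2.$$
This trigonometric polynomial has degree less than $P$ in each variable, and its coefficients lie in $[0,P^{-d}]$. Its translates by the points of $(2\pi/P)\mathbb Z^d$, taken modulo $2\pi$, sum to one. For $v\in\{-1,0,1\}^K$, define $\alpha=\alpha(v)$ by
$$\alpha^\dagger(u)=(1-\eta)\sum_kv_k\{\Pi(u-u_k)+\Pi(u+u_k)\}.$$
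Then $\sup|\alpha^\dagger|\le1-\eta$ and $\alpha^\dagger(u_k)=(1-\eta)v_k$.

Consider the disjoint sets $B_k=\{\theta:|h\theta-u_k|\le\eta/M\}$, and let $B$ be their union. The function $(\omega\alpha)^\dagger$ is the convolution of $\alpha^\dagger$ with the Fejér probability kernel of order $M$. That kernel has mass at most $Ck_0^{-1/2}$ outside $\{|u|\le k_0^{1/2}/M\}$. By Bernstein's inequality, $\alpha^\dagger$ has Lipschitz constant at most $dP$. So for $\theta=u/h\in B_k$,
$$|(\omega\alpha)^\dagger(u)-(1-\eta)v_k|\le Ck_0^{-1/2}\le\eta,$$
once $k_0$ is large. Also $|e^{-2iMu^{(1)}}-1|\le2\eta$ there. The square bracket in (4.6) is therefore within $4\eta$ of $1+v_k$ on $B_k$.

Let $\bar a$ be the mass of $B$ under the spectral measure of $2a\Gamma(\cdot/h)$. Then $\bar a\asymp a$. Suppose, for a contradiction, that a proper estimator $\hat F$ has maximal risk at most $(\eta\bar a/3)^2$. Give $v$ the uniform distribution, and put
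$$S_j=E\sum_k\hat F(B_k)\,1\{v_k=j\},\qquad j=-1,0,1.$$
For each $v$, apply the risk bound to $B$ and to $\bigcup_{k:v_k=j}B_k$. The contribution of $b$ is $o(a)$, so for large $m$,
$$|S_j-(1+j)\bar a/3|\le2\eta\bar a,\qquad E\hat F(B)^2\le9\bar a^2.\tag{4.11}$$

Let $\mathcal E\in\mathcal A$ be the event
$$\|H\|_F\le\eta P^d/4,\qquad \|H\|\le\eta P^d/\{8(\log K)^{1/2}\}.$$
We check that $\Pr(\mathcal E^c)\le\eta^2/2$ for small $\delta$ and large $m$. By (4.9), the first inequality fails with probability at most $C\delta$. For the second we use (4.10) and $P^{-d}\asymp h^d$. In family I,
$$h^dN\le\{\delta/(\mu\lambda^d)\}^{1/2}\le C\delta^{(1-\gamma)/2}(\log m)^{-1/2},$$
while $h^d\log m$ is polynomially small and $\log K\le C\log m$. In families II and III we have $ah^d\le Cm^{-1/2}$ and $Nm^{-1/2}=\lambda^{-d/2}$. Thus $h^d$ times the bound in (4.10) is polynomially small in $m$.

Now fix $k$, and condition on $\mathcal A$ and on the other coordinates of $v$. Let $\ell_j$ be the density of $Z$ when $v_k=j$, and write its covariance as $\Sigma+j\Delta_k$. Put $A_k=\Sigma^{-1/2}\Delta_k\Sigma^{-1/2}$ and $y=\Sigma^{-1/2}Z$.

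A unit change in $v_k$ changes each $\alpha_s$ by at most $2P^{-d}$. So $W^{1/2}\Delta_kW^{1/2}$ is dominated entrywise by $2P^{-d}H$. By (4.7), on $\mathcal E$ we have
$$\|A_k\|_F\le1/2,\qquad \|A_k\|^2\le(16\log K)^{-1}.$$
Under $\ell_0$ the vector $y$ is standard normal. The Gaussian concentration inequality then gives
$$\Pr(\|A_ky\|_2>1)\le\exp\{-1/(8\|A_k\|^2)\}\le K^{-2}.$$
Direct calculation shows that
$$\log\frac{\ell_0^2}{\ell_{-1}\ell_1}=\tfrac12\log\det(I-A_k^2)+y^TA_k^2(I-A_k^2)^{-1}y\le\tfrac43\|A_ky\|_2^2.$$
Hence $\ell_0\le2(\ell_{-1}\ell_1)^{1/2}$ on $\mathcal E\cap\{\|A_ky\|_2\le1\}$.

Call $k$ *bad* if $v_k=0$ and this last event fails. Since $\hat F(B_k)\ge0$, the Cauchy–Schwarz inequality gives
$$E\{\hat F(B_k);\,v_k=0,\ k\text{ not bad}\}\le2\big[E\{\hat F(B_k);v_k=-1\}\,E\{\hat F(B_k);v_k=1\}\big]^{1/2}.$$
The probability that some $k$ is bad is at most $\Pr(\mathcal E^c)+K^{-1}\le\eta^2$. By nonnegativity and (4.11), the bad indices contribute at most
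$$E\{\hat F(B);\text{ some }k\text{ is bad}\}\le3\eta\bar a$$
to $S_0$. Summing over $k$ and applying the Cauchy–Schwarz inequality again, we obtain
$$S_0\le2(S_{-1}S_1)^{1/2}+3\eta\bar a.$$
Together with (4.11), this says that
$$\tfrac13-2\eta\le2\{2\eta(\tfrac23+2\eta)\}^{1/2}+3\eta.$$
For $\eta=1/100$ the left side exceeds $0.31$ and the right side is below $0.27$. This contradiction proves $R^+\ge(\eta\bar a/3)^2\asymp m^{-\gamma}$, and completes the proofs of Theorems 3.1 and 3.2.

For Remark 3.2, take $\mu=h^{4r/3}$ in family I. Then $EX(0)^8\le Ca^4/\mu^3=Ca_0^4$. The choice $\mu mh^{2d}\asymp\delta$ now gives $a^2\asymp m^{-3r/(2r+3d)}$ and $\mu\asymp(\delta/m)^{2r/(2r+3d)}$. The assumption in the remark controls $\delta/(\mu\lambda^d)$ as before, and the rest of the argument is unchanged.

**Step (i).** *Proper estimators at single lags.* We use family I. Put $D=\delta\log m$ for a small constant $\delta$. Let $\mathcal S=\{0,\dots,\lfloor M/2\rfloor\}^d$, and let $D_s$ be the number of edges of the matching $H_s$. By (4.9), we can choose $M$ so that $mh^{2r+d}\asymp D$ and $ED_s\le D/2$ for all $s$. The indicator $I_s=1\{D_s\le D\}$ then has mean at least $1/2$.

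Write $E_*$ for expectation under $\alpha=0$, and $E_s$ for expectation under $\alpha=\mathbf 1_s/6$. At the lag $t_s^*=e_1/2+hs$, with $s\in\mathcal S$, the first covariance is zero. The second is $a\omega_s/6\ge a':=2^{-d}a/6$.

For a symmetric matrix $A$ with $\|A\|\le1/2$, let $\mathcal L(A)$ be the density of $N(0,I+A)$ relative to $N(0,I)$. Suppose that a proper estimator $\hat\rho$ has maximal risk at most $(a'/10)^2$. Then
$$E_*[\hat\rho(t_s^*)\{\mathcal L(H_s/6)-1\}I_s]=E_s\{\hat\rho(t_s^*)I_s\}-E_*\{\hat\rho(t_s^*)I_s\}\ge0.3a'.$$
Put
$$T(u)=\sum_{s\in\mathcal S}\{\mathcal L(H_s/6)-1\}I_s\,e^{is\cdot u}.$$
Sum the preceding inequality over $s$, and write $\hat\rho$ as the Fourier transform of a nonnegative measure of mass $\hat\rho(0)$. Since $E_*\hat\rho(0)^2\le9a^2$,
$$0.3a'|\mathcal S|\le E_*\{\hat\rho(0)\sup|T|\}\le3a\,(E_*\sup|T|^2)^{1/2}.\tag{4.12}$$

To bound the supremum, condition on $\mathcal A$. Gaussian integration gives $E_*\{\mathcal L(A)\mathcal L(A')\mid\mathcal A\}=\det(I-AA')^{-1/2}$. For $s\ne s'$, the matrix $H_sH_{s'}$ shifts cells by $\pm(s-s')$ within finite blocks, so it is nilpotent. The variables $\mathcal L(H_s/2)-1$ are therefore orthogonal, and their second moments are $(4/3)^{D_s}-1$.

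Nelson's (1973) inequality states that the operator
$$Ug(z)=Eg\{3^{-1/2}z+(2/3)^{1/2}Z'\},\qquad Z'\sim N(0,I),$$
is a contraction from $L^2$ to $L^4$ of standard Gaussian measure. As $U\mathcal L(A)=\mathcal L(A/3)$, it follows that $E_*|T(u)|^4\le|\mathcal S|^2(4/3)^{2D}$ for every $u$.

The trigonometric polynomial $T^2$ has at most $(2M)^d$ terms. Hence $\sup|T|^4$ is at most $(2M)^d$ times the average of $|T|^4$ over a period, and
$$E_*\sup|T|^2\le(2M)^{d/2}|\mathcal S|(4/3)^D.$$
Substituting in (4.12) yields $M^{d/2}\le C(4/3)^D$. But $M\asymp(m/D)^{1/(2r+d)}$ and $D=\delta\log m$, so this fails for small $\delta$ and large $m$. Therefore
$$R^+_{\rm lag}(\mathcal X)\ge(a'/10)^2\asymp(m^{-1}\log m)^\beta,$$
which completes the proof of Theorem 3.3. ∎
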